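# Adjustment with Arbitrary Weights under Confounding and Selection Biases

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariate adjustment estimates a causal effect by averaging the outcome distributions of the strata of a sample. The known complete criteria for adjustment under confounding and selection biases fix the weights of this average in advance. We give a necessary and sufficient graphical condition for the existence of *any* correct weights, allowing latent variables and arbitrary sets of treatments and outcomes. When the condition holds, explicit weights can be computed from the biased and unbiased distributions of the weighting variables. When it fails, there is a model in which no weights are correct. The condition covers strictly more graphs than the earlier criteria, using the same data. For a single outcome whose confounding can be controlled by externally measured covariates, it also decides whether any method can recover the effect. Finally, we characterize adjustment with treatment-specific weights and list all admissible covariate choices with polynomial delay.

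## Introduction

Many studies ask what an intervention would do to a population, but observe neither the intervention nor the population. A biobank, for example, records the treatments that its volunteers happened to receive. Common causes of treatment and outcome then produce *confounding bias*, and the factors that lead people to volunteer produce *selection bias*.

The usual remedy is adjustment. One divides the sample into strata of some covariates $Z$, finds the outcome distribution under each treatment in each stratum, and averages over strata. Without selection, the backdoor criterion (Pearl 2000) and its complete extension (Shpitser, VanderWeele, and Robins 2010) say when this is correct. Under selection, Bareinboim, Tian, and Pearl (2014) gave a sufficient condition. Correa and Bareinboim (2017, Thms. 1 and 2) gave complete criteria for two choices of weights: the distribution of $Z$ in the sample, and its distribution in the population. Correa, Tian, and Bareinboim (2018) unified these by letting a subset of $Z$ follow the population. Theirs is the closest result to ours.

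Each of these theorems is complete for one prescribed set of weights. A failed criterion leaves open whether adjustment is impossible or the weights were badly chosen. The difference is real: we show a graph in which adjustment is always possible, yet every rule that reproduces the population distribution of a certain covariate is biased in some model.

Other work does not settle the question. The algorithm of Correa, Tian, and Bareinboim (2019) goes beyond adjustment, but with external data it is only shown to be sufficient. Weights built from factors of the observed distribution have been used for confounding (Jung, Tian, and Bareinboim 2020; Bhattacharya, Nabi, and Shpitser 2022) and for missing data (Guo and Nabi 2026). Tikka (2026) characterizes another fixed expression, the napkin formula. Recent complete results under selection concern effects within the selected subpopulation (Chen and Mooij 2026) or conditions on classes of distributions (Qiu et al. 2026).

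We leave the weights free and solve four problems:

1. **Adjustment with common weights**: When does some weighting of the strata give the causal effect, and how is it computed from the data?
2. **Completeness for recovery**: For one outcome and externally measured covariates that control confounding, can another method succeed where every weighting fails?
3. **Adjustment with treatment-specific weights**: When do correct weights exist if each treatment value may have its own?
4. **Finding admissible pairs**: How can all valid choices of stratifying and weighting variables be listed?

## Preliminaries

A causal diagram $G$ is a directed acyclic graph (DAG) in which latent variables are drawn as nodes. It contains a binary node $S$ with no children, and $S{=}1$ means that a unit is sampled. A *model* for $G$ gives each node a finite domain, an independent noise term, and an equation in that noise and the node's parents (Pearl 2000, Ch. 7). The domains are part of the model, and an equation may ignore some parents.

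Throughout, $X$, $Y$ and $Z$ are disjoint sets of treatments, outcomes and covariates. None contains $S$, and $X$ and $Y$ are nonempty. A model is *positive* if $P(x,z,S{=}1)>0$ for all $x,z$. The letters $v,w$ denote nodes. Paths may have length zero, so each node is its own ancestor and descendant. The diagram has $n$ nodes and $e$ edges.

**Definition 1 (Proper Backdoor Graph (van der Zander, Liśkiewicz, and Textor 2019)).** A *proper causal path* is a directed path from $X$ to $Y$ with only its first node in $X$. Let $Cn$ be the set of nodes outside $X$ on such paths. Let $Forb$ be the set of nodes reached from $Cn$ by directed paths that avoid $X$. The *proper backdoor graph* $H$ is $G$ without the edges from $X$ to $Cn$.

There is no directed path from $X$ to $Y$ in $H$. We use two standard facts about d-separation, both found in the same reference.

- **(F1)** Two sets are d-connected given a third set, disjoint from them, if and only if they are joined by a walk whose colliders all lie in the third set and whose non-colliders all lie outside it.
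- **(F2)** Let $I\subseteq M$ be disjoint from $X\cup Y$. If some set between $I$ and $M$ d-separates $X$ from $Y$, then so does $M\cap An(X\cup Y\cup I)$.

## Adjustment with Prescribed Weights

The most general of the earlier criteria is the following.

**Definition 2 (Generalized Adjustment Criterion (Correa, Tian, and Bareinboim 2018)).** A pair $(Z,T)$ with $T\subseteq Z$ satisfies the criterion if $Z\cap Forb=\emptyset$, the set $Z\cup\{S\}$ blocks all proper non-causal paths from $X$ to $Y$, and $T$ d-separates $Y$ from $S$ in $H$.

It is necessary and sufficient for the validity, in all models, of

$$P(y\mid do(x))=\sum_z P(y\mid x,z,S{=}1)\,P(z\setminus t\mid t,S{=}1)\,P(t).\tag{1}$$

The Type 1 and Type 2 formulas of Correa and Bareinboim (2017) are the cases $T=\emptyset$ and $T=Z$.

We replace $P(t)$ by an arbitrary probability distribution $\omega$, and allow any $T\subseteq X\cup Z$:

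$$P(y\mid do(x))=\sum_z P(y\mid x,z,S{=}1)\sum_t P(z\mid t,S{=}1)\,\omega(t).\tag{2}$$

Here $P(z\mid t,S{=}1)$ is zero if $z$ and $t$ disagree on a shared variable. Treatment values inside $t$ are summation variables, unrelated to $x$. For $T=Z$, Eq. (2) includes every weighted average of the strata.

To see what is gained, consider the following graph, with $U_1,U_2$ latent:

$$X\to Y,\qquad Z_1\to Z_2\to S,\qquad Y\leftarrow U_1\to Z_1\leftarrow U_2\to S.\tag{3}$$

It is modelled on the napkin graph (Pearl and Mackenzie 2018), with $S$ in the position of the treatment. No pair satisfies Def. 2. The empty set leaves $Y\leftarrow U_1\to Z_1\to Z_2\to S$ open, and either covariate opens the collider $Z_1$.

However, put $a(z_1,z_2)=P(z_1,z_2\mid S{=}1)/P(z_2\mid z_1)$. Then

$$\begin{aligned}
&\sum_{z_1}P(y\mid x,z_1,z_2,S{=}1)\,a(z_1,z_2)\\
&\quad=\frac{1}{P(S{=}1)}\sum_{z_1,u_1,u_2}P(y\mid x,u_1)P(u_1)P(z_1\mid u_1,u_2)P(u_2)P(S{=}1\mid z_2,u_2)\\
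&\quad=P(y\mid do(x))\,\frac{P(S{=}1\mid do(z_2))}{P(S{=}1)}.
\end{aligned}$$

Summing over $y$ shows that the last fraction is $\sum_{z_1}a(z_1,z_2)$. Hence (2) holds with $T=Z=\{Z_1,Z_2\}$ and

$$\omega(z_1,z_2)\propto \frac{a(z_1,z_2)}{\sum_{z_1'}a(z_1',z_2)}.\tag{4}$$

These weights use only the data required by the Type 2 formula.

Correct weights may have to disagree with the population. Let $U_1,U_2,X,Z_2$ be independent fair bits, and set $Y=U_1$, $S=U_2$ and $Z_1=U_1U_2$. In the sample $Y=Z_1$, so correct weights must have $\omega(Z_1{=}1)=1/2$. In the population, $P(Z_1{=}1)=1/4$. Thus every post-stratification or calibration that matches the population margin of $Z_1$ is biased.

## Generalized Adjustment with Common Weights

We now describe the structure that defeats every choice of weights. The next two definitions apply to a DAG $\Gamma$, which will be $H$ or $G$, and to disjoint sets $T,R,Y$ with $S\in R$. Write $C=T\cup R$.

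**Definition 3 (Reduced Diagram).** For $v\in C\cup Y$, let $src(v)$ consist of $v$ and every node outside $C$ that has a directed path to $v$ with no inner node in $C$. The *reduced diagram* $\Gamma^\circ$ has nodes $C\cup Y$ and the following edges between distinct nodes:

- $w\to v$ if $w\in C$ and $\Gamma$ has a directed path from $w$ to $v$ with no inner node in $C$;
- $w\leftrightarrow v$ if $src(w)\cap src(v)\ne\emptyset$.

This is a latent projection in which each outcome is represented by a childless copy.

**Definition 4 (Knot).** In $\Gamma^\circ$, let $D$ be the set of nodes with a directed path to $Y$ that contains no node of $R$. Let $K$ be the set of nodes joined to $Y$ by a bidirected path within $D$. A *knot for $(T,R)$* is a set $A$, with $K\subseteq A\subseteq C\cup Y$ and $A\cap R\neq\emptyset$, in which every node has

(i) a directed path within $A$ to $K\cup R$, and

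(ii) a bidirected path within $A$ to $Y$.

**Definition 5 (Weighted Adjustment Criterion).** A pair $(Z,T)$ with $T\subseteq X\cup Z$ is *admissible* if:

(a) $Z\cup\{S\}$ contains no node of $Forb$.

(b) $Z\cup\{S\}$ d-separates $X$ from $Y$ in $H$.

(c) $H$ has no knot for $(T,\{S\})$.

**Theorem 1 (Weighted Adjustment Formula).** *For $T\subseteq X\cup Z$, the following are equivalent:*

*(i) The pair $(Z,T)$ is admissible.*

*(ii) In every positive model for $G$, some probability distribution $\omega$ satisfies (2) for all $x,y$.*

*(iii) A single rule computes such an $\omega$ from $P(t)$ and $P(t\mid S{=}1)$ in every positive model for $G$.*

The proof is in the appendix. In (ii) the weights may depend on the whole model, including its latent variables and the true effect. So if correct weights always exist, they can always be found without looking at the outcome.

For $T=\emptyset$, condition (c) says that $Y$ and $S$ have no common ancestor in $H$, and (2) is the Type 1 formula. Every pair that satisfies Def. 2 is admissible, because $\omega=P(t)$ witnesses (ii). Graph (3) shows that the inclusion is strict.

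To test (c) and obtain the weights, start from $A_0=C\cup Y$ and prune as follows for $i=1,2,\dots$:

1. Let $B_i$ be the nodes with a directed path to $K\cup R$ within $A_{i-1}$. Put $N_i=A_{i-1}\setminus B_i$.
2. Let $A_i$ be the nodes with a bidirected path to $Y$ within $B_i$. Put $F_i=B_i\setminus A_i$.

Stop at the first $\ell$ with $A_\ell=A_{\ell-1}$. There is no knot exactly when $A_\ell\cap R=\emptyset$ (Lemma 9). In that case, let $L$ be the set of parents of $K$ outside $K\cup R$. The weights are

$$\omega(t)\propto\frac{P(t\mid r)\,\varphi}{\prod_{i=1}^{\ell}Q[F_i]},\qquad\varphi=\sum_{D\setminus(K\cup L)}Q[D\setminus K].\tag{5}$$

In Thm. 1, $r$ stands for $S{=}1$. The terms $Q[\cdot]$ are the c-factors of Tian and Pearl (2002). The appendix defines them and computes them from the data.

In graph (3), the procedure removes $F_1=\{Z_2\}$, then $N_2=\{Z_1\}$, then $F_2=\{S\}$, and (5) becomes (4). If the edge $Z_1\to S$ is added, then $\{Y,Z_1,S\}$ is a knot.

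With $T=Z$, Eq. (2) places the effect in the convex hull of the strata; see Kenah (2023) for this view of standardization. The theorem therefore has a use even without external data.

**Corollary 2 (Bounds from the Strata).** *The pair $(Z,Z)$ is admissible if and only if, for every positive model and every real function $h$, the quantity $\sum_{x,y}h(x,y)P(y\mid do(x))$ lies between the minimum and the maximum over $z$ of $\sum_{x,y}h(x,y)P(y\mid x,z,S{=}1)$.*

*Proof.* A point lies in the convex hull of finitely many points exactly when no linear function strictly separates it from them. Apply Thm. 1. □

In particular, under admissibility, a treatment that looks beneficial in every sampled stratum is beneficial in the population. This is a version of the causal sure-thing principle (Pearl 2000, Ch. 6) for selected samples.

The next theorem concerns the data of the Type 2 formula. It shows that, once confounding can be controlled, no other method recovers more than weighted adjustment.

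**Theorem 3 (Completeness for Recovery).** *Let $Y$ be a single descendant of $X$. Let $M$ be a set of covariates disjoint from $Forb$, some subset of which satisfies (a) and (b). Put $Z^*=M\cap An_H(X\cup Y\cup\{S\})$. Among models with $P(x,m,S{=}1)>0$ for all $x,m$, the effect $P(y\mid do(x))$ is determined by $P(x,y,m\mid S{=}1)$ and $P(m)$ if and only if $(Z^*,Z^*)$ is admissible. Otherwise it remains undetermined even when $P(x,m,s)$ is also known.*

The proof is in the appendix. The restriction to one outcome is needed. Add to graph (3) an outcome $Y'$ with $X\to Y'\leftarrow U_3\to Z_2$. Each marginal effect is recoverable by Thm. 1, and the joint effect is their product. Yet $\{Y,Y',Z_1,Z_2,S\}$ is a knot.

## Generalized Adjustment with Treatment-Specific Weights

Eq. (2) standardizes all treatment groups to one reference distribution. If each group may have its own, conditions (a) and (b) are no longer needed, and the treatments play the same role as $S$.

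**Definition 6 (Treatment-Specific Criterion).** A set $Z$ satisfies the treatment-specific criterion if $G$ has no knot for $(Z,X\cup\{S\})$.

**Theorem 4 (Treatment-Specific Adjustment Formula).** *The set $Z$ satisfies Def. 6 if and only if, for every positive model and every $x$, some probability distribution $\omega_x$ satisfies*

$$P(y\mid do(x))=\sum_zP(y\mid x,z,S{=}1)\,\omega_x(z)\quad\text{for all }y.\tag{6}$$

*The equivalence also holds if $\omega_x$ may be any real function. If Def. 6 holds and $Z\cap Cn=\emptyset$, the weights are computable from $P(x,z)$ and $P(x,z\mid S{=}1)$.*

*Proof.* Apply Lemmas 10 and 11 with $\Gamma=G$, $T=Z$ and $R=X\cup\{S\}$. Since $S$ has no children, $P(y\mid do(r))=P(y\mid do(x))$. This gives both equivalences.

Besides the two stated distributions, Lemma 10 needs only the distribution of $D\setminus Y$ under $do(x)$. Each node of $D\setminus Y\subseteq Z$ has a directed path to $Y$ avoiding $X$, so it descends from $X$ only if it lies in $Cn$. If $Z\cap Cn=\emptyset$, the required distribution is therefore a margin of $P(z)$. □

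For example, in the graph $X\to Z\to Y$ with $Z\to S$, the mediator $Z$ violates (a). It satisfies Def. 6, and (5) gives $\omega_x(z)=P(z\mid x)$.

## Finding Admissible Pairs for Weighted Adjustment

Suppose the covariates $M$ are recorded in the sample, and the population distribution of $T_0\subseteq X\cup M$ is known. Call a pair *available* if $Z\subseteq M$ and $T\subseteq T_0\cap(X\cup Z)$. An investigator may wish to compare the available admissible pairs by cost or precision. We list them with the backtracking scheme of van der Zander, Liśkiewicz, and Textor (2019), for which we need a test that a partial choice can be completed.

**Lemma 5 (Monotonicity).** *Condition (c) depends on $T$ only through $T\cap An_H(Y\cup\{S\})$. If it holds for $T$, it holds for every $T'\supseteq T$ disjoint from $Y\cup\{S\}$.*

*Proof.* The sets $D$ and $K$, and every knot, consist of ancestors of $Y\cup\{S\}$. The edges of $H^\circ$ between such ancestors are defined by paths through such ancestors. This proves the first claim.

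Suppose $T'$ has a knot. Lemma 11 gives a model and a function $g$ with $\mathbb E[g]>0$ and $\mathbb E[g\mid t',S{=}1]=0$ for all $t'$. Averaging gives $\mathbb E[g\mid t,S{=}1]=0$ for all $t$. If $T$ had no knot, Lemma 10 would give $\mathbb E[g]=0$, a contradiction. □

**Lemma 6 (Canonical Pair).** *Let $I\subseteq M'\subseteq M\setminus Forb$, and put*

$$Z^*=M'\cap An_H(X\cup Y\cup\{S\}\cup I),\qquad T^*=T_0\cap(X\cup Z^*).$$

*An available admissible pair with $I\subseteq Z\subseteq M'$ exists if and only if $(Z^*,T^*)$ is admissible.*

*Proof.* The pair $(Z^*,T^*)$ is available and has $I\subseteq Z^*\subseteq M'$, which gives one direction. Conversely, let $(Z,T)$ be a pair as stated. Then $S\notin Forb$, so $Z^*$ satisfies (a). Fact (F2), applied to $I\cup\{S\}$ and $M'\cup\{S\}$, gives (b). Since $T\cap An_H(Y\cup\{S\})\subseteq T^*$, Lemma 5 gives (c). □

**Theorem 7 (Listing).** *In time $O(n(n+e))$ one can find an available admissible pair or decide that none exists. All such pairs can be listed with delay $O(n^2(n+e))$.*

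*Proof.* Conditions (a) and (b) take linear time, and (c) takes $O(n(n+e))$ by Lemma 9. Lemma 6 with $I=\emptyset$ and $M'=M\setminus Forb$ gives the first claim.

For the second, branch on whether each node of $M\setminus Forb$ belongs to $Z$, and enter a branch only if Lemma 6 finds a solution in it. Once $Z$ is fixed, branch on membership in $T$. By Lemma 5, such a branch contains a solution exactly when its largest remaining $T$ satisfies (c). The search has depth at most $2n$, and every branch entered leads to an output. So $O(n)$ tests separate consecutive outputs. □

## Conclusions

Def. 5 and Thm. 1 determine when some reweighting of a selected sample makes covariate adjustment correct, and Eq. (5) supplies the weights. This strengthens the earlier theorems in both directions: more graphs admit adjustment, and a failure excludes all weights. Thm. 3 gives a setting in which a failure excludes every method. Thm. 4 covers treatment-specific weights, and Thm. 7 lists the admissible pairs.

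The results concern finite domains of unrestricted size. When only some covariates are measured externally, Thm. 1 covers all weights placed on the externally measured variables. It does not decide recoverability by arbitrary formulas in that setting.

## Appendix

Lemmas 8–11 use the setting of Defs. 3 and 4. Parents and paths refer to $\Gamma^\circ$ unless stated otherwise.

Given a model for $\Gamma$, repeatedly substitute the equations of the nodes outside $C$. This writes each $v\in C\cup Y$ as a function $\psi_v$ of its parents in $\Gamma^\circ$ and the noise terms of $src(v)$. Fix values $(c,y)$. For $E\subseteq C\cup Y$, define $Q[E]$ as the probability that, for every $v\in E$, the function $\psi_v$ returns the given value of $v$ when evaluated at the given values of its parents. In particular, $Q[\emptyset]=1$.

The first lemma is due to Tian and Pearl (2002). We include its proof for reduced diagrams.

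**Lemma 8 (C-Factors).** *Let $E'\subseteq E\subseteq C\cup Y$.*

1. *$Q[E]$ depends only on the values of $E$ and its parents. Also $Q[C\cup Y]=P(c,y)$, $Q[C]=P(c)$ and $Q[D]=P(d\mid do(r))$.*
2. *If $E'$ has no parent in $E\setminus E'$, then $\sum_{E\setminus E'}Q[E]=Q[E']$.*
3. *If no bidirected edge joins $E'$ to $E\setminus E'$, then $Q[E]=Q[E']\,Q[E\setminus E']$. If also $Q[E]>0$, both factors are computable from $Q[E]$.*

*Proof.* Acyclic equations have exactly one solution for each value of the noise and of their other inputs. This gives part 2. It also gives part 1, since the parents of $C$ lie in $C$ and those of $D$ lie in $D\cup R$.

In part 3 the two sets use disjoint noise terms, which gives the product. Order $E$ topologically. Part 2 computes $Q$ for each initial segment of $E$. For $v\in E'$, the product rule gives
$$Q[E_{\le v}]/Q[E_{<v}]=Q[E'_{\le v}]/Q[E'_{<v}].$$
Multiplying over $v\in E'$ yields $Q[E']$. □

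**Lemma 9 (Pruning).** *There is no knot if and only if $A_\ell\cap R=\emptyset$, and then $A_\ell=K$. The pruning takes time $O(n(n+e))$.*

*Proof.* By induction, every $B_i$ and $A_i$ contains $K$ and contains every knot. The final set satisfies both path conditions of Def. 4, so it is a knot if it meets $R$. If it does not, there is no knot. In that case its directed paths show $A_\ell\subseteq D$, and its bidirected paths then show $A_\ell\subseteq K$.

There are at most $n+1$ rounds, and each can be run on $\Gamma$ in linear time. A backward search from $K\cup(R\cap A_{i-1})$, avoiding $C\setminus A_{i-1}$, finds $B_i$. Another finds $\bigcup_{v\in B_i}src(v)$. On this union, keep the edges whose tails lie outside $C$ and ignore their directions. Each $src(v)$ is then connected, and each edge lies inside some $src(v)$. The connected components therefore give the bidirected components of $B_i$. The sets $D$ and $K$ are found in the same way. □

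**Lemma 10 (Weight Construction).** *Suppose there is no knot, and $P(c)>0$ for every $c$ with $S{=}1$. Fix $r$ with $S{=}1$. Then (5) defines a probability distribution satisfying*

$$P(y\mid do(r))=\sum_tP(y\mid t,r)\,\omega(t).$$

*With $C^-=C\setminus\{S\}$, it is computable from $P(c^-)$, $P(c^-\mid S{=}1)$ and the distribution of $D\setminus Y$ under $do(r)$.*

*Proof.* Since $F_i\subseteq C$, we have $Q[F_i]\geq Q[C]>0$. Outcomes have no children in $\Gamma^\circ$, so (5) does not involve $y$. The function $\varphi$ depends only on $(K\cap T)\cup L\cup R$. No $N_i$ meets $K\cup L\cup R$.

Put $T_i=T\setminus(N_1\cup\dots\cup N_i)$ for $i\ge1$, and define

$$\Sigma_0=\sum_{T}\frac{Q[A_0]\,\varphi}{\prod_{j}Q[F_j]},\qquad\Sigma_i=\sum_{T_i}\frac{Q[A_i]\,\varphi}{\prod_{j>i}Q[F_j]}.$$

The set $B_i$ has no parent in $N_i$ and contains $F_j$ for all $j\geq i$. Hence $Q[A_{i-1}]$ is the only factor in $\Sigma_{i-1}$ that depends on $N_i$. By Lemma 8,

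$$\sum_{N_i}Q[A_{i-1}]=Q[B_i]=Q[A_i]\,Q[F_i].$$

Thus $\Sigma_{i-1}=\Sigma_i$ for every $i$.

By Lemma 9, the summand of $\Sigma_\ell$ is $Q[K]\varphi$. It does not depend on $T_\ell\setminus(K\cup L)$. Let $\kappa$ be the number of joint values of that set. Since $Q[K]$ depends only on $K\cup L\cup R$, and no bidirected edge joins $K$ to $D\setminus K$,

$$\Sigma_0=\kappa\sum_{(K\cap T)\cup L}Q[K]\varphi=\kappa\sum_{D\setminus Y}Q[K]\,Q[D\setminus K]=\kappa\,P(y\mid do(r)).$$

Substitute $Q[A_0]=P(y\mid t,r)P(t\mid r)P(r)$. Summing over $y$ shows that the nonnegative expression in (5) has total mass $\kappa/P(r)$. Normalizing gives the claimed identity.

It remains to compute the factors. The hypotheses of Lemma 8(2,3) are preserved when all sets are intersected with $C$ or with $C^-$. Starting from $Q[C^-]=P(c^-)>0$, we therefore obtain in turn $Q[B_i\cap C^-]$, $Q[A_i\cap C^-]$ and $Q[F_i\cap C^-]$ for every $i$. This gives each $Q[F_i]$, except for the index $k$ with $S\in F_k$.

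For that index, start from $Q[C]=P(S{=}1)P(c^-\mid S{=}1)$. Sum over $N_1$, divide by $Q[F_1]$, and continue until the sum over $N_k$ has been taken. This gives $Q[B_k\cap C]$ up to the constant $P(S{=}1)$. Dividing by $Q[A_k\cap C^-]$ gives $Q[F_k]$ up to that constant, which cancels in the normalization. Finally, Lemma 8(3) gives $Q[D\setminus K]$ from $Q[D\setminus Y]$, the distribution of $D\setminus Y$ under $do(r)$. □

The next lemma is the main step towards necessity. Parity models on forests come from the hedge construction of Shpitser and Pearl (2006); see also Evans (2018) for related constructions. We need a single model in which all strata err in the same direction. To obtain it, we let each node choose at random between two parity models whose contributions cancel in every selected stratum.

**Lemma 11 (Knot Parametrization).** *If there is a knot, then there are a model for $\Gamma$, a value $r$ with $S{=}1$, and a real function $g$ of $Y$ with the following properties. No equation uses a node of $R$, $P(c)>0$ for all $c$, and*

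$$\mathbb E[g\mid t,r]=0\ \text{ for all }t,\qquad\mathbb E[g]>0.$$

*Proof.* (By construction) Let $A$ be a knot and put $W=K\cap T$. A *sign* is a variable with values $\pm1$. For signs indexed by nodes, a set in the subscript denotes their product over that set.

**Step 1: two parity models.** Choose a forest $\Lambda_1$ of bidirected edges spanning $A$, and a forest $\Lambda_2$ of bidirected edges spanning $K$, so that every tree contains exactly one node of $Y$. Breadth-first search from $Y$ provides both. For each $w\in A\setminus(K\cup R)$, choose a child $ch(w)\in A$, which exists by Def. 4(i).

Give each edge of each forest its own independent fair sign. Give each $v\in A$ an independent uniform *mode* $\mu_v\in\{1,2\}$. A node has *type 1* if it lies in $A$ and has mode 1. It has *type 2* if it lies in $K$ and has mode 2. All other nodes of $C\cup Y$ are *free*.

For $v$ of type $j$, let $\rho_v$ be the product of the signs on its edges in $\Lambda_j$. For free $v$, let $\rho_v$ be a private fair sign. Define

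$$\sigma_v=\rho_v\prod_{w:\,ch(w)=v}\sigma_w\quad\text{for type 1},\qquad\sigma_v=\rho_v\quad\text{otherwise}.$$

Identify $S{=}1$ with $\sigma_S=1$, and let $r$ set all signs of $R$ to $1$.

We use the following observation.

**(P)** Given the modes, $\rho_E$ has mean zero if $E$ contains a free node. The same holds if, for some $j$, the type-$j$ members of $E$ include some but not all nodes of a tree of $\Lambda_j$.

In either case, some independent fair sign occurs exactly once in the product.

Every tree contains an outcome, so (P) applies to every nonempty $E\subseteq C$. Hence, given the modes, $(\rho_v)_{v\in C}$ is uniform. The vector $\boldsymbol\sigma=(\sigma_v)_{v\in C}$ is obtained from it by a triangular bijection. So $\boldsymbol\sigma$ is uniform and independent of the modes.

**Step 2: cancellation.** Define

$$f_1=2^{|A|}\sigma_Y\,\mathbf 1\{\text{all outcomes have mode }1\},\qquad f_2=2^{|K|}\sigma_Y\,\mathbf 1\{\text{all outcomes have mode }2\}.$$

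Fix modes in which all outcomes have mode $j$. Then $\sigma_Y$ is $\rho_Y$ times a function of $\boldsymbol\sigma$. Suppose some node of $\Lambda_j$ does not have type $j$. Applying (P) to its tree shows that $\rho_Y\rho_E$ has mean zero for every $E\subseteq C$. The products $\rho_E$ span all functions of $\boldsymbol\sigma$. Thus $\sigma_Y$ has mean zero given $\boldsymbol\sigma$ and these modes.

With probability $2^{-|A|}$, every node of $A$ has type 1. Then $\rho_A=1$, because each edge sign occurs twice. When $\rho_A$ is written in terms of the $\sigma_v$, each node of $A\setminus(K\cup R)$ occurs twice and each other node of $A$ once. Hence $\sigma_Y=\sigma_W\sigma_{A\cap R}$.

With probability $2^{-|K|}$, every node of $K$ has type 2. Then $\sigma_K=\rho_K=1$, so $\sigma_Y=\sigma_W$. Together these facts give

$$\mathbb E[f_2-f_1\mid\boldsymbol\sigma]=\sigma_W\,(1-\sigma_{A\cap R}).\tag{7}$$

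This vanishes when $R=r$. On the other hand, $\boldsymbol\sigma$ is uniform and $A\cap R\ne\emptyset$, so

$$\mathbb E[(f_2-f_1)\,\sigma_W]=1.\tag{8}$$

**Step 3: sending $\sigma_W$ to the outcomes.** For each $w\in D\setminus Y$, choose a child $nx(w)\in D$. For each $v\in D$, take a new independent sign $\eta_v$ of mean $1/2$, and define the *message*

$$\tau_v=\eta_v\,\sigma_{\{v\}\cap W}\prod_{w:\,nx(w)=v}\tau_w.$$

Following $nx$ from any node of $D$ leads to exactly one outcome. Therefore $\tau_Y=\sigma_W\eta_D$.

Let an outcome $v$ have value $(\sigma_v,\tau_v,\mu_v)$. Let a node $v\in D\setminus Y$ have value $(\sigma_v,\tau_v)$, and every other node of $C$ the value $\sigma_v$. Each $c$ has positive probability, because $\boldsymbol\sigma$ is uniform and each message has its own noise.

Put $g=(f_2-f_1)\tau_Y$, which is a function of the outcomes. All messages are functions of $\boldsymbol\sigma$ and the $\eta_v$. Given $\boldsymbol\sigma$, they are therefore jointly independent of $f_2-f_1$. Eq. (7) now gives $\mathbb E[g\mid t,r]=0$ for every $t$. Eq. (8) gives $\mathbb E[g]=2^{-|D|}>0$.

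**Step 4: realization in $\Gamma$.** For each directed edge $w\to v$ used above, copy the value of $w$ along a path of $\Gamma$ that defines this edge. For each forest edge $w\leftrightarrow v$, choose a node in $src(w)\cap src(v)$. This node lies outside $C$. Let it generate the edge sign, and copy the sign along directed paths to $w$ and $v$ with no inner node in $C$.

Each node outside $C$ stores the items it relays as separate coordinates. An outcome stores them next to its value from Step 3, and $g$ ignores them. The nodes of $C$ have exactly their values from Step 3. Unused nodes are independent fair bits. This is a finite model for $\Gamma$. Neither $ch$ nor $nx$ is defined on $R$, so no equation uses a node of $R$. □

The last lemma connects models for $G$ with models for $H$.

**Lemma 12 (Reduction to the Proper Backdoor Graph).** *Suppose $Z$ satisfies (a) and (b). Then the descendants of $Cn$ in $G$ are exactly the nodes of $Forb$. Given a positive model for $G$ and a value $x$, replace the treatment arguments in the equations of $Cn$ by $x$. This gives a model for $H$, with distribution $P^x$, such that:*

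1. *$P^x$ and $P$ give the same distribution to $(X,Z,S)$.*
2. *$P^x(y)=P(y\mid do(x))$.*
3. *The right side of (2) equals $\sum_tP^x(y\mid t,S{=}1)\,\omega(t)$.*

*Proof.* Suppose a directed path leads from $w\in Cn$ to $X$, and stop it at its first treatment. There is also a directed path from $w$ to $Y$ that avoids $X$. Together they form a walk from $X$ to $Y$ with no collider and no edge out of $X$. All its nodes but the first lie in $Forb$. By (a), it is open in $H$ given $Z\cup\{S\}$, contradicting (b). So no treatment descends from $Cn$, which proves the first claim.

Consequently no node of $X\cup Z\cup\{S\}$ descends from an altered equation. These nodes have the same values in both models for every value of the noise. This gives part 1.

Consider the nodes with a directed path to $Y$ that avoids $X$. Their parents are treatments or nodes of the same kind, and those with a parent in $X$ lie in $Cn$. They therefore obey the same equations in the new model as under $do(x)$. This gives part 2.

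On the event $X=x$, the two models have the same solution. Hence $P(y\mid x,z,S{=}1)=P^x(y\mid x,z,S{=}1)$. By (b), $Y$ is independent of $X$ given $Z,S$ under $P^x$. Since $T\subseteq X\cup Z$, this probability equals $P^x(y\mid z,t,S{=}1)$ for every $t$ consistent with $z$. Multiply by $P(z\mid t,S{=}1)=P^x(z\mid t,S{=}1)$ and sum over $z$ to obtain part 3. □

***Proof of Theorem 1.*** Clearly (iii) implies (ii).

**(i) implies (iii).** Fix $x$ and apply Lemma 10 to $P^x$, with $\Gamma=H$ and $R=\{S\}$. Intervening on $S$ changes no other node, so

$$P^x(y)=\sum_tP^x(y\mid t,S{=}1)\,\omega(t).$$

Since $D\setminus Y\subseteq T$, the weights are computed from $P^x(t)$ and $P^x(t\mid S{=}1)$ alone. By Lemma 12(1), these equal $P(t)$ and $P(t\mid S{=}1)$. Thus the same $\omega$ serves every $x$, and Lemma 12(2,3) gives (2).

**(ii) implies (i).** For each way in which Def. 5 can fail, we give a positive model with no correct weights.

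The first three cases *unfold* a walk, or a path with one extra branch, by treating each visit to a node as a separate position. Tikka (2026) also uses this device. Give each position $i$ a sign $\xi_i$, orient the edges between positions as in $G$, and set

$$P(\xi_i\mid\text{parent signs})=\tfrac12\Big(1+\tfrac14\,\xi_i\sum_{j\to i}\xi_j\Big).$$

A position has at most two parents, so all these probabilities are positive. The value of a node is the tuple of its signs, except that $S{=}1$ means that all signs of $S$ equal $1$. Unvisited nodes are independent fair bits. This is a positive model for $G$.

In each of these cases $X$ occupies only the first position, with sign $\xi_0$. The path or walk ends in $Y$, with sign $\xi_k$. Let $x^+$ and $x^-$ differ only in having $\xi_0=1$ and $\xi_0=-1$. Put

$$\begin{aligned}\Delta&=\mathbb E[\xi_k\mid do(x^+)]-\mathbb E[\xi_k\mid do(x^-)],\\ \Delta_z&=\mathbb E[\xi_k\mid x^+,z,S{=}1]-\mathbb E[\xi_k\mid x^-,z,S{=}1].\end{aligned}$$

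Eq. (2) would make $\Delta$ a convex combination of the $\Delta_z$.

**Case 1: $Z$ meets $Cn$.** Unfold a proper causal path through a node of $Z$. Conditioning on $z$ blocks the chain, so every $\Delta_z$ is zero. But $\Delta=2\cdot4^{-k}>0$.

**Case 2: (a) fails and $Z\cap Cn=\emptyset$.** Some $w\in Cn$ has a directed path to $Z\cup\{S\}$ that avoids $X$. Stop this branch at its first node in $Z\cup\{S\}$, and unfold it together with a proper causal path through $w$. The only sign fixed by $z$ and $S{=}1$ is the last sign $\zeta$ of the branch.

Let $\alpha,\beta,\gamma$ equal $4^{-\text{length}}$ for the segment from $X$ to $w$, the branch, and the segment from $w$ to $Y$, respectively. Then $0<\alpha,\beta<1$ and $\gamma>0$. Bayes' rule gives

$$\mathbb E[\xi_k\mid\xi_0,\zeta]=\gamma\,\frac{\alpha\xi_0+\beta\zeta}{1+\alpha\beta\xi_0\zeta}.$$

For either value of $\zeta$,

$$\Delta_z=2\alpha\gamma\,\frac{1-\beta^2}{1-\alpha^2\beta^2}<2\alpha\gamma=\Delta.$$

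**Case 3: (b) fails.** By (F1), $H$ has a walk from $X$ to $Y$ whose colliders are exactly its visits to $Z\cup\{S\}$. Pass to a subwalk with no inner node in $X\cup Y$, and unfold it. It is not directed from $X$ to $Y$, so $\Delta=0$.

Conditioning on $z$ and $S{=}1$ fixes exactly the collider signs. Two consecutive non-collider signs $\xi,\xi'$ are either adjacent or separated by one collider $\zeta$. Up to constants, they contribute the factor

$$1+\xi\xi'/4\qquad\text{or}\qquad1+\zeta(\xi+\xi')/4.$$

As $2\times2$ matrices in $(\xi,\xi')$, these have determinants $1$ and $-1/4$, whatever the value of $\zeta$. The conditional joint table of $(\xi_0,\xi_k)$ is a positive multiple of the product of these matrices. Its determinant is therefore nonzero, with the same sign for all $z$. This is also the sign of $\Delta_z$, so no convex combination of the $\Delta_z$ is zero.

**Case 4: (a) and (b) hold, and (c) fails.** Take the model for $H$ and the function $g$ from Lemma 11. Mix each conditional probability table with the uniform distribution, giving the latter weight $\delta>0$. The resulting model is strictly positive. Since $P(t,S{=}1)>0$ already at $\delta=0$, continuity gives, for small $\delta$,

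$$\mathbb E[g\mid t,S{=}1]<\mathbb E[g]\quad\text{for all }t.$$

This is also a model for $G$. It ignores the edges from $X$ to $Cn$, so $P^x=P$. By Lemma 12, Eq. (2) would give $\mathbb E[g]=\sum_t\mathbb E[g\mid t,S{=}1]\,\omega(t)$, which is impossible. □

***Proof of Theorem 3.*** **(If)** Apply Thm. 1(iii) to $(Z^*,Z^*)$.

**(Only if)** By the hypotheses and (F2), $Z^*$ satisfies (a) and (b). Suppose $(Z^*,Z^*)$ is not admissible. Correct weights $\omega$ on $T=X\cup Z^*$ would induce correct weights $\sum_tP(z^*\mid t,S{=}1)\,\omega(t)$ on $Z^*$. By Thm. 1, condition (c) therefore fails for $X\cup Z^*$. The set $X\cup M$ contains the same ancestors of $Y\cup\{S\}$ in $H$. By Lemma 5, condition (c) fails for $X\cup M$ as well.

Apply Lemma 11 to $H$ with $T=X\cup M$ and $R=\{S\}$, and scale $g$ so that $|g|\leq1/4$. Since $Y$ lies in $Cn$, Lemma 12 shows that it has no descendant in $X\cup M\cup\{S\}$. Replace its proper descendants by independent fair bits. We can then change the equation of $Y$ without changing any other node.

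In the first model, compute the old value of $Y$ from its parents and noise, evaluate $g$ on that value, and output a bit that equals $1$ with probability $1/2+g$. In the second model, let $Y$ be an independent fair bit.

The two models have the same strictly positive $P(x,m,s)$. Both have $P(Y{=}1\mid x,m,S{=}1)=1/2$ for all $x,m$, so they agree on all the stated data. Both are models for $H$, so $P(y\mid do(x))=P(y)$ in each. Thus $P(Y{=}1\mid do(x))$ equals $1/2+\mathbb E[g]>1/2$ in the first model and $1/2$ in the second. □
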